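# Hiding Heavy Hermite Coefficients Inside Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans and Kothari state that, given value queries to a function of unit $\ell_2$ norm on Gaussian space, its degree-$d$ Hermite coefficients of magnitude at least $\epsilon$ can be found in time $\mathsf{poly}(n,d,1/\epsilon)$. We show that this is false. For targets of norm at most 1, it fails even if the target is itself a polynomial of degree $d$ and the queries are adaptive and answered exactly. Multilinear targets admit a polynomial time algorithm, while targets of degree two in each variable require $2^{\Omega(d)}$ queries.

We also determine the best possible base of the exponential. Time $C^d\,\mathsf{poly}(n,1/\epsilon)$, counted in real operations, is achievable for every $C>e^2$ and for no $C<e^2$. For fixed $\epsilon<1$, the threshold is $e$. Both lower bounds hold for polynomial targets of degree $O(d)$.

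The lower bounds are unconditional and use unbounded, real valued targets. They come from masking a polynomial that factors by a random combination of its mismatched factors.

**Keywords and phrases** Gaussian space, Hermite coefficients, query lower bounds, sparse polynomials, agnostic learning

## 1 Introduction

Finding the large Fourier coefficients of a function from value queries [8, 12] is one of the main ways in which queries help a learner on the hypercube. Klivans and Kothari [11] studied the corresponding problem in Gaussian space. By embedding Boolean learning problems, they showed that it is conditionally hard to agnostically learn halfspaces and sparse polynomials, or to find heavy Hermite coefficients, from random examples. Stronger hardness results for halfspaces have since been derived from lattice assumptions [7, 19].

Their remaining result [11, Theorems 3 and 14] asserts that queries make the Hermite problem easy. In this paper we show that its query complexity is exponential in the degree, and we find the optimal base. Our hard targets are low-degree polynomials, so the obstruction survives both exact interpolation and a promise of low degree.

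### 1.1 Finding Heavy Hermite Coefficients With Queries

In the *heavy coefficient problem*, an algorithm receives $n,d,\epsilon$ and an oracle for $f:\mathbb R^n\to\mathbb R$ with $\|f\|_2\le1$ under the standard Gaussian distribution. With probability at least $2/3$, it must list at most $4/\epsilon^2$ indices, including every index $\Delta$ of degree at most $d$ with $|\hat f(\Delta)|\ge\epsilon$.

The algorithm of [11] estimates, by sampling, the mean of a product of two values of $f$ and two values of a Hermite polynomial (Lemma 15 there). A bound on $\|f\|_2$ does not control the variance of this product. Indeed, a general square-integrable function can keep almost all of its norm on a small hidden set.

One might expect this difficulty to disappear for polynomials. A polynomial is determined by its values on any open set, and an exactly sparse polynomial can be recovered from few evaluations [3].

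▶ **Question 1.** *Can heavy Hermite coefficients be found with $\mathsf{poly}(n,d,1/\epsilon)$ exact queries when the target is a polynomial of degree $d$?*

### 1.2 Our results

The *individual degree* of a polynomial is its largest degree in a single variable. The answer to Question 1 changes between individual degrees one and two.

▶ **Theorem 1** (See Theorems 8 and 13 for details)**.** *For multilinear targets, the heavy coefficient problem can be solved in time $\mathsf{poly}(n,1/\epsilon)$. For polynomial targets of individual degree at most two and total degree $d$, it requires $2^{\Omega(d)}$ queries. This holds for even $d$ and $n=5d$, even when one coefficient of degree $d$ is $1-2^{-\Omega(d)}$.*

In particular, Theorem 14 of [11] and the first assertion of its Theorem 3 are false as stated. This leaves the question of what should replace them.

▶ **Question 2.** *For which constants $C$ does time $C^d\,\mathsf{poly}(n,1/\epsilon)$ suffice?*

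▶ **Theorem 2** (See Theorems 10 and 13 for details)**.**

1. *For every $C>e^2$, the heavy coefficient problem can be solved in time $C^d\,\mathsf{poly}(n,1/\epsilon)$. For $C<e^2$, no bound of this form holds, even for the number of queries.*
2. *For each fixed $\epsilon\in(0,1)$, the same is true of bounds $C^d\,\mathsf{poly}(n)$, with threshold $e$. Here the polynomial may depend on $\epsilon$.*

*The algorithms work for every target with $\|f\|_2\le1$. The lower bounds hold for polynomials of individual degree $O(1)$ and total degree $O(d)$, with constants that depend on the bound being ruled out.*

The same construction applies to agnostic learning of a single monomial, with no restriction on the form of the hypothesis.

▶ **Theorem 3** (See Theorem 11 for details)**.** *Let $p\in\{1,2\}$ and let $d$ be large. Suppose a polynomial $f$ of degree $O(d)$ is within Gaussian $\ell_p$ distance $2^{-\Omega(d)}$ of a degree-$d$ multilinear monomial of unit $\ell_p$ norm. In the worst case, learning $f$ to $\ell_p$ error $0.4$ takes more than $1.32^d$ queries for $p=1$, and more than $2^d$ queries for $p=2$.*

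There are two limits to these results. First, for Boolean targets the polynomial bound of [11] is correct (see Appendix A). Second, the $\ell_1$ instances of Theorem 3 are normalized in $\ell_1$. We make no claim about learning to additive $\ell_1$ error when the target is normalized in $\ell_2$.

### 1.3 Our Techniques

Suppose that the target is one of many polynomials $F_S=a_Sb_S$. We add to it a Gaussian combination of all the products $a_Sb_T$. Evaluating this sum at a point is a rank-one measurement of a matrix indexed by $(S,T)$. Any linear combination of $q$ evaluations has rank at most $q$, however large its coefficients are. Such a matrix cannot be large on most of its diagonal without also being large off the diagonal, where it sees only noise. This is what makes exact arithmetic harmless.

The noise needs norm roughly $q\|a_S\|_2\|b_S\|_2$, because $a_S$ and $b_T$ usually share few variables. The signal has norm $\|a_Sb_S\|_2$, which can be exponentially larger.

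For Theorem 1, we expand a product of quadratic Hermite polynomials into terms that can each be masked in this way without raising the degree. For Theorem 2, we multiply the signal by a high power of a polynomial that approximates the indicator of its typical set. This barely changes the signal, but gives it many factors of small norm. The resulting exponent is an entropy. Hypercontractivity and the entropic uncertainty principle then give the matching upper bounds.

### 1.4 Related Work

Jain et al. [10] also study a Gaussian Goldreich–Levin problem, from the algorithmic side and in connection with quantum computation. Theorem 1 shows that a classical polynomial bound must use more about the target than its $\ell_2$ norm and degree.

Sparse recovery in orthogonal polynomial bases is well studied in numerical analysis [1, 9]. The sampling bounds there carry a coherence factor, such as $\mathbb E[\max_\Delta H_\Delta^2]$, and Adcock et al. [1] ask whether some choice of sampling measures is near-optimal. Theorem 1 shows that for Hermite polynomials and $\ell_2$ error, an exponential factor is necessary even for one term and adaptive samples.

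The closest query lower bounds that we know are those of Meyer, Swartworth and Woodruff [13] for Kronecker-structured queries. They concern a different oracle and assume that the queries are well conditioned. We need no such assumption.

Several of our ingredients are borrowed. Orthogonalizing adaptive measurements of Gaussian noise is standard; see [18]. Bounding the rank of a combination of evaluations is a form of the partial derivative method [14], which Pratt [16] connects to query complexity. Entropy as the exponent of a sample size appears in [6]. Polynomials concentrated near the largest Hermite zeros are also used by Weinberger [20]. Our algorithm is the prefix search of [11, 12], with truncation and an estimator in the style of [17].

## 2 Preliminaries

Let $\gamma$ be the standard Gaussian distribution on $\mathbb R$. Norms and inner products of functions on $\mathbb R^n$ are taken under $\gamma^n$ unless another product distribution is named. We write $|v|$ for the Euclidean norm of a vector.

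**Hermite Analysis:** The orthonormal Hermite polynomials satisfy $h_0=1$ and
$$y\,h_k(y)=\sqrt{k+1}\,h_{k+1}(y)+\sqrt k\,h_{k-1}(y).\tag{1}$$
Thus $h_2=(y^2-1)/\sqrt2$ and $\mathbb E[y^2h_k^2]=2k+1$. For an index $\Delta\in\mathbb N^n$, put $H_\Delta(x)=\prod_i h_{\Delta_i}(x_i)$ and $\hat f(\Delta)=\langle f,H_\Delta\rangle$. The degree of $\Delta$ is $\sum_i\Delta_i$. We use three standard facts.

▶ **Fact 1** (Hypercontractivity, see [15])**.** *If $P$ has degree at most $d$ and $t\ge2$, then $\|P\|_t\le(t-1)^{d/2}\|P\|_2$.*

▶ **Fact 2** (Density, see [4])**.** *Suppose a distribution $\mu$ on $\mathbb R$ has an exponential moment, meaning that $\mathbb E_\mu e^{\theta|y|}<\infty$ for some $\theta>0$. Then polynomials are dense in $L^t(\mu)$ for all $1\le t<\infty$.*

▶ **Fact 3** (Entropic uncertainty [2, 5])**.** *Let $\psi$ be a Schwartz function of unit norm in $L^2(\mathbb R,dy)$, and let $\mathcal F\psi$ be its unitary Fourier transform. The sum of the differential entropies of $|\psi|^2$ and $|\mathcal F\psi|^2$ is minimized when $\psi$ is a real Gaussian.*

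**Entropy:** For a probability density $\varrho$ with respect to $\mu$, let $\mathrm{Ent}(\varrho)=\mathbb E_\mu[\varrho\ln\varrho]$. It is positive unless $\varrho=1$ almost surely. Jensen's inequality gives
$$\mathrm{Ent}(\varrho)\ge\mathbb E_\mu[\varrho u]-\ln\mathbb E_\mu e^u.\tag{2}$$

**Query Algorithms:** Algorithms are randomized, adaptive and measurable. They may query any point of $\mathbb R^n$ and receive the exact value. A learner's hypothesis has no further access to the oracle. Our lower bounds count only queries. Our upper bounds count real arithmetic operations, comparisons, queries, and draws from the one-dimensional distributions $h_k^2\gamma$.

**Hard Instances:** We use $n=Rm$ variables $x_{i,j}$, arranged in $m$ blocks of size $R$. A *secret* $S=(s_1,\dots,s_m)\in[R]^m$ selects one variable from each block. There are $M=R^m$ secrets, and $S$ is always uniform. For a univariate polynomial $h$, write
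$$h^S(x)=\prod_{i=1}^m h(x_{i,s_i}).$$

▶ **Definition 4** (Hiding)**.** A random function $f$, jointly distributed with $S$, is *$q$-hiding* if every algorithm that makes at most $q$ queries to $f$ and lists at most $q$ secrets includes $S$ with probability at most $1/5$.

We will use the following normalization. If $\|h\|_2=1$ and $\|f-h^S\|_2\le\eta$, then
$$\Big\|\frac f{1+\eta}\Big\|_2\le1,\qquad\Big\langle\frac f{1+\eta},h^S\Big\rangle\ge1-2\eta.\tag{3}$$
Dividing by a known constant preserves hiding.

## 3 Hardness of Finding Heavy Coefficients of Degree-$d$ Polynomials

We start with a general criterion for Gaussian noise to hide a secret. Let $\phi(x)$ be a finite vector of polynomials. For a finite set $X\subset\mathbb R^n$, let $\Pi_X$ be the orthogonal projection onto the span of $\{\phi(x):x\in X\}$.

▶ **Lemma 5** (Small Projections Imply Hiding)**.** *Let $q\le M/20$ and fix a vector $t_S$ for each secret. Suppose that every set $X$ of at most $q$ points satisfies*
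$$\Pr_S\big[\,|\Pi_Xt_S|>0.1\,\big]\le0.1.$$
*If $g$ is a standard Gaussian vector independent of $S$, then $f(x)=\langle t_S+g,\phi(x)\rangle$ is $q$-hiding.*

**Proof.** By fixing its coins, we may take the algorithm $\mathcal A$ to be deterministic. Fix $S$. Let $\mathcal A_S$ simulate $\mathcal A$, but give up just before any query that would make $|\Pi_Xt_S|>0.1$, where $X$ is the set of queried points. We compare its runs on the oracles $\langle v,\phi(\cdot)\rangle$ with $v=g$ and $v=t_S+g$.

Apply Gram–Schmidt to the vectors $\phi(x)$ in the order queried. If a vector is in the span of the earlier ones, its answer is already determined. Otherwise it gives a new unit vector $z_j$, and its answer is equivalent to $\langle v,z_j\rangle$.

The vector $z_j$ is determined by the earlier answers and is orthogonal to the earlier $z_i$. Given the past, $\langle v,z_j\rangle$ therefore has law $\mathcal N(0,1)$ in the first run and $\mathcal N(\langle t_S,z_j\rangle,1)$ in the second. The stopping rule ensures $\sum_j\langle t_S,z_j\rangle^2\le0.01$. By the chain rule, the KL divergence between the two transcripts is at most $0.005$. By Pinsker's inequality, their total variation distance is at most $0.05$.

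Let $E_S$ be the event that $\mathcal A_S$ gives up or lists $S$. It occurs whenever $\mathcal A$ would list $S$. When $v=g$, the full run of $\mathcal A$ is independent of $S$, and $\mathcal A_S$ gives up only if the final query set of $\mathcal A$ has $|\Pi_Xt_S|>0.1$. Averaged over $S$, the probability of $E_S$ is then at most $0.1+q/M\le0.15$. When $v=t_S+g$, it is therefore at most $0.2$. ◀

The next lemma supplies $\phi$ and $t_S$ for any family of polynomials that factor.

▶ **Lemma 6** (Mismatched Factors)**.** *Suppose $F_S=\prod_{l=1}^r a_{l,S}$ for polynomials $a_{l,S}$. Define*
$$u_l(x)=M^{-1/2}\big(a_{l,T}(x)\big)_{T\in[R]^m},\qquad\phi=u_1\otimes\cdots\otimes u_r,\qquad t_S=M^{r/2}e_S^{\otimes r},$$
*where $e_S$ is a standard basis vector. Then $F_S=\langle t_S,\phi\rangle$ and*
$$|\phi(x)|^2=\prod_{l=1}^r\mathbb E_T[a_{l,T}(x)^2].\tag{4}$$
*Moreover, every set $X$ of at most $q$ points satisfies*
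$$\mathbb E_S\,|\Pi_Xt_S|^{2/r}\le q.\tag{5}$$

**Proof.** The two identities follow from the definitions. Let $P_l$ project onto the span of $\{u_l(x):x\in X\}$. The range of $P_1\otimes\cdots\otimes P_r$ contains the range of $\Pi_X$. Hence, by the AM–GM inequality,
$$|\Pi_Xt_S|^{2/r}\le\prod_l\big(M|P_le_S|^2\big)^{1/r}\le\frac1r\sum_lM|P_le_S|^2.$$
Finally, $\mathbb E_S[M|P_le_S|^2]=\operatorname{tr}P_l\le q$. ◀

We now hide a product of quadratic Hermite polynomials. The construction rests on the identity
$$h_2(y)=c\,\big(y\cdot y+(2y^2-3)\cdot1\big),\qquad c=\frac1{3\sqrt2}.\tag{6}$$
The factors in the first term have norms $1$ and $1$. Those in the second have norms $3$ and $1$. The gain comes from $c(1+3)<1$.

▶ **Lemma 7.** *Let $R=10$ and let $m$ be sufficiently large. There is a $1.01^m$-hiding random polynomial $f$, of individual degree at most $2$ and total degree at most $2m$, such that $\|f-h_2^S\|_2\le0.99^m$ with probability at least $0.99$.*

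**Proof.** Put $q=1.01^m$ and $y_i=x_{i,s_i}$. By (6),
$$h_2^S=c^m\sum_{U\subseteq[m]}a_{U,S}\,b_{U,S},\qquad b_{U,S}=\prod_{i\in U}y_i,\qquad a_{U,S}=b_{U,S}\prod_{i\notin U}(2y_i^2-3).$$
For each $U$, Lemma 6 with $r=2$ gives $\phi_U$ and $t_{U,S}$. Let $\Pi_{U,X}$ denote the corresponding projection. Each entry of $\phi_U$ is a multiple of some $a_{U,T}b_{U,T'}$, so it has degree at most two in each block.

By (4),
$$|\phi_U(x)|^2=\prod_{i\in U}\Big(\frac1R\sum_jx_{i,j}^2\Big)^2\prod_{i\notin U}\Big(\frac1R\sum_j(2x_{i,j}^2-3)^2\Big).$$
The two kinds of factors have means $1+2/R=1.2$ and $9$. Set
$$N_U=\big(\mathbb E_x|\phi_U(x)|^2\big)^{1/2}=1.2^{|U|/2}\,3^{m-|U|},\qquad N=\sum_UN_U=(3+\sqrt{1.2})^m.$$
With $\sigma=100q^2c^m\sqrt N$, form the direct sums
$$\phi=\bigoplus_U\frac{\sigma}{\sqrt{N_U}}\,\phi_U,\qquad t_S=\bigoplus_U\frac{c^m\sqrt{N_U}}{\sigma}\,t_{U,S}.$$
Then $\langle t_S,\phi\rangle=h_2^S$. For a standard Gaussian vector $g$, the polynomial $f=h_2^S+\langle g,\phi\rangle$ has the required degrees.

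▶ **Claim 1.** *The polynomial $f$ is $q$-hiding.*

**Proof of Claim.** Fix a set $X$ of at most $q$ points and a unit vector $z=(z_U)_U$ in the range of $\Pi_X$. Each $z_U$ lies in the range of $\Pi_{U,X}$. By (5) and Cauchy–Schwarz,
$$\mathbb E_S|\langle z,t_S\rangle|\le\frac{c^m}{\sigma}\sum_U\sqrt{N_U}\,|z_U|\;\mathbb E_S|\Pi_{U,X}t_{U,S}|\le\frac{c^mq\sqrt N}{\sigma}=\frac1{100q}.$$
The range of $\Pi_X$ has dimension at most $q$. Summing over an orthonormal basis of it gives $\mathbb E_S|\Pi_Xt_S|\le0.01$. Markov's inequality and Lemma 5 prove the claim. ◀

It remains to bound the noise. We have
$$\mathbb E_g\|f-h_2^S\|_2^2=\mathbb E_x|\phi(x)|^2=\sigma^2N.$$
Since $c(3+\sqrt{1.2})<0.967$, with probability at least $0.99$,
$$\|f-h_2^S\|_2\le10\sigma\sqrt N=1000\,q^2c^mN\le1000\cdot0.987^m.$$
This is at most $0.99^m$ for large $m$. ◀

▶ **Theorem 8** (Hardness at Individual Degree Two)**.** *Let $m$ be sufficiently large, $d=2m$ and $n=10m$. Consider polynomials $f$ of total degree at most $d$ and individual degree at most two, with $\|f\|_2\le1$ and $\hat f(\Delta)\ge1-2\cdot0.99^m$ for some $\Delta$ of degree $d$. No algorithm that makes at most $1.01^m$ queries and lists at most $1.01^m$ indices includes $\Delta$ with probability at least $2/3$ for every such $f$.*

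**Proof.** Run the algorithm on the polynomial of Lemma 7, normalized as in (3) with $\eta=0.99^m$. The promise holds with probability at least $0.99$, with $H_\Delta=h_2^S$. The index $\Delta$ determines $S$. We would thus list $S$ with probability at least $0.66$, contradicting hiding. ◀

**Remark.** The statement in [11] assumes $\|f\|_2=1$ exactly. This does not help. Given $\|f\|_2\le1$, divide $\mathbb R$ into $K$ intervals of equal Gaussian mass and pick one, $J$, at random. Add to $f$ a nonnegative multiple of $\mathbf 1[x_1\in J]$ that makes the norm $1$. The added function has norm at most $2$, so it changes $\hat f(\Delta)$ by at most $2\|H_\Delta\|_4K^{-1/4}$. A $q$-query run on $f$ meets the modified region with probability at most $q/K$. Letting $K\to\infty$, an algorithm for all unit-norm targets, run with $\epsilon=1/2$, would also succeed on the targets of Theorem 8.

## 4 Optimal Hardness for Polynomials of Degree $O(d)$

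We now allow the degree of the target to exceed that of the signal by a constant factor. The lower bound then reaches the entropy of the signal. The argument works for any distribution $\mu$ with an exponential moment, and in the next lemma norms are taken under $\mu$ and its powers.

▶ **Lemma 9** (Entropy Implies Hiding)**.** *Let $p\in\{1,2\}$, let $h$ be a univariate polynomial with $\|h\|_p=1$, and let $0<\kappa<\mathrm{Ent}(|h|^p)$. There are constants $R,K$ and $\alpha>0$ such that the following holds for all large $m$. Some $e^{\kappa m}$-hiding random polynomial $f$ has degree at most $K$ in each block and satisfies $\|f-h^S\|_p\le e^{-\alpha m}$ with probability at least $0.99$.*

**Proof.** Let $\nu$ be the distribution $|h|^p\mu$. We first fix several objects that do not depend on $m$.

There is a function $u$ with finitely many values such that $\mathbb E_\mu e^u=1$ and $\mathbb E_\nu u>\kappa$. To see this, clip $\ln|h|^p$ to $[-k,k]$ and round it down to a multiple of $1/k$. By dominated convergence, the two expectations tend to $1$ and $\mathrm{Ent}(|h|^p)$ as $k\to\infty$. Take $k$ large and subtract a normalizing constant. Say that $u$ takes the value $u_j$ on the set $C_j$, for $j\in[J]$.

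Fix $\beta$ with $\kappa<\beta<\mathbb E_\nu u$, and put $B=2\|h\|_2^2$. Choose a positive integer $r$ such that
$$(r+1)\kappa+\ln B-r\beta\le-1.\tag{7}$$
Then choose $\lambda>0$ with $\mathbb E_\nu e^{2r\lambda(\beta-u)}<1$. This is possible because the derivative at $\lambda=0$ is negative.

By Fact 2, there are polynomials $\iota_1,\dots,\iota_J$ that approximate the indicators of $C_1,\dots,C_J$ arbitrarily well in $L^{4r}(\mu)$. By taking $\iota_J=1-\sum_{j<J}\iota_j$, we make their sum identically $1$. Define
$$A=\sum_je^{u_j/2}|\iota_j|,\qquad V=\sum_je^{\lambda(\beta-u_j)}|\iota_j|.$$
As the approximations improve, $A\to e^{u/2}$ and $V\to e^{\lambda(\beta-u)}$ in $L^{4r}(\mu)$. By Cauchy–Schwarz, convergence in $L^{4r}(\mu)$ implies convergence in $L^{2r}(\nu)$. We can therefore fix the $\iota_j$ so that
$$(\mathbb E_\mu A^2)^r<2,\qquad\zeta:=\|V\|_{L^{2r}(\nu)}<1.$$

Finally, choose an integer $R\ge2e^\kappa$ such that, for independent $z_1,\dots,z_R\sim\mu$,
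$$\mathbb E\Big[\Big(\frac1R\sum_jh(z_j)^2\Big)\Big(\frac1R\sum_jA(z_j)^2\Big)^r\Big]\le B.\tag{8}$$
Such an $R$ exists because $h$ and $A$ have all moments. Both averages converge to their means in $L^{r+1}$, so the left side tends to $\|h\|_2^2(\mathbb E_\mu A^2)^r<B$.

For $y\in\mathbb R^m$, define the polynomial
$$a(y)=\sum_{\substack{j_1,\dots,j_m\in[J]\\u_{j_1}+\dots+u_{j_m}\ge\beta m}}\ \prod_{i=1}^m\iota_{j_i}(y_i).$$

▶ **Claim 2.** *For every $y$,*
$$|a(y)|\le e^{-\beta m/2}\prod_iA(y_i),\qquad|1-a(y)|\le\prod_iV(y_i).$$

**Proof of Claim.** Every tuple in the sum has $\exp\big((\sum_iu_{j_i}-\beta m)/2\big)\ge1$. Take absolute values, insert this factor, and extend the sum to all tuples. This gives the first bound.

Since $\sum_j\iota_j=1$, the polynomial $1-a$ is the sum over the remaining tuples. Each of these has $\exp\big(\lambda(\beta m-\sum_iu_{j_i})\big)\ge1$, and the same argument gives the second bound. ◀

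Put $a_S(x)=a(x_{1,s_1},\dots,x_{m,s_m})$ and $F_S=h^Sa_S^r$. The second bound of Claim 2 gives $\|a-1\|_{L^{2r}(\nu^m)}\le\zeta^m$. Expanding $a^r=(1+(a-1))^r$, we get
$$\|F_S-h^S\|_p=\|a^r-1\|_{L^p(\nu^m)}\le\sum_{k=1}^r\binom rk\|a-1\|_{L^{2k}(\nu^m)}^k\le2^r\zeta^m.\tag{9}$$

Apply Lemma 6 to the $r+1$ factors of $F_S$, obtaining $\phi$ and $t_S$. By (4), the first bound of Claim 2, and (8) applied to each block,
$$\mathbb E_x|\phi(x)|^2\le(Be^{-r\beta})^m.$$
Let $q=e^{\kappa m}$ and $\sigma=10(10q)^{(r+1)/2}$, and set
$$f=F_S+\sigma\langle g,\phi\rangle=\langle t_S/\sigma+g,\ \sigma\phi\rangle.$$
By (5) and Markov's inequality, every set $X$ of at most $q$ points has $|\Pi_Xt_S|/\sigma\le0.1$ for at least nine tenths of the secrets. Also $q/M\le2^{-m}$. Lemma 5 shows that $f$ is $q$-hiding.

By (7),
$$\mathbb E_g\|f-F_S\|_2^2\le\sigma^2(Be^{-r\beta})^m\le10^{r+3}e^{-m}.$$
Markov's inequality, $\|\cdot\|_p\le\|\cdot\|_2$ and (9) give the distance bound for any $\alpha<\min\{1/2,\ln(1/\zeta)\}$. In each block, every entry of $\phi$ has degree at most $K=\deg h+r\max_j\deg\iota_j$, and so does $f$. ◀

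It remains to choose $h$ with large entropy under $\gamma$.

▶ **Theorem 10** (Optimal Bases)**.** *Fix $b>0$. In each case below there is a constant $K$ such that no algorithm with the stated number of queries solves the heavy coefficient problem on all polynomials of individual degree at most $K$ and total degree at most $Kd$:*

1. *$O(C^d(n/\epsilon)^b)$ queries, where $1<C<e^2$;*
2. *$O(C^dn^b)$ queries, where $1<C<e$ and $\epsilon\in(0,1)$ is fixed.*

**Proof.** In both parts we apply Lemma 9 with $\mu=\gamma$ and $p=2$, normalize by (3), and let $m\to\infty$. Note that $n=O(m)$.

For the first part, take a large integer $L$ and
$$h=L^{-1/2}\sum_{j=L^2}^{L^2+L-1}h_j.$$
By (1),
$$\mathbb E[y\,h(y)^2]=\frac2L\sum_{j=L^2}^{L^2+L-2}\sqrt{j+1}\ge2(L-1).$$
Using $u=2(L-1)y$ in (2) gives $\mathrm{Ent}(h^2)\ge2(L-1)^2$. Put $\kappa=2(L-1)^2-1$. Since $\ln C<2$, we can fix $L$ so that
$$\kappa>(L^2+L)\ln C+(b+1)\ln L.$$
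Set $d=(L^2+L)m$ and $\epsilon=L^{-m/2}/2$. For large $m$, both the query bound and the list size $4/\epsilon^2$ are below $e^{\kappa m}$.

The polynomial $h^S$ is $L^{-m/2}$ times a sum of $L^m$ Hermite polynomials. Each has degree at most $d$ and involves exactly the variables selected by $S$. With probability at least $0.99$, the normalized target has norm at most $1$ and inner product at least $1/2$ with $h^S$. One of these $L^m$ coefficients is then at least $\epsilon$, and its index reveals $S$. The algorithm would list $S$ with probability at least $0.66$, contradicting hiding.

For the second part, take $h=h_k$. Using $u=ky^2/(2k+1)$ in (2) gives
$$\mathrm{Ent}(h_k^2)\ge k-\tfrac12\ln(2k+1).$$
Since $\ln C<1$, we can fix $k$ and $\kappa$ with $k\ln C<\kappa<\mathrm{Ent}(h_k^2)$. Set $d=km$. The query bound and list size are again below $e^{\kappa m}$. By (3), the coefficient of $h_k^S$ is at least $\epsilon$ for large $m$, and the same contradiction follows. ◀

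### 4.1 Agnostically Learning One Monomial Is Hard With Queries

▶ **Theorem 11** (Monomials)**.** *Let $\mu$ have mean zero and an exponential moment, and suppose $|y|$ is not almost surely constant. Let $p\in\{1,2\}$, $h(y)=y/\|y\|_p$ and $0<\kappa<\mathrm{Ent}(|h|^p)$. Consider polynomial targets of degree $O(d)$ in $O(d)$ variables that are within $\ell_p$ distance $2^{-\Omega(d)}$ of a degree-$d$ multilinear monomial of unit $\ell_p$ norm. For suitable implied constants and large $d$, learning all such targets to $\ell_p$ error $0.4$ with probability $2/3$ requires more than $e^{\kappa d}$ queries.*

*For $\mu=\gamma$, one may take $e^\kappa=1.32$ when $p=1$ and $e^\kappa=2$ when $p=2$.*

**Proof.** Apply Lemma 9 with $m=d$. If $S\ne T$, averaging over a variable selected by $S$ but not by $T$ sends $h^T-h^S$ to $h^T$. Averaging does not increase the $\ell_p$ norm, so $\|h^T-h^S\|_p\ge1$. A successful hypothesis is within $0.4+e^{-\alpha d}<1/2$ of $h^S$ and therefore determines $S$. This contradicts hiding.

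Now let $\mu=\gamma$ and let $\gamma_E$ be Euler's constant. Under $|h|^p\gamma$, the variable $y^2$ is chi-squared with $p+1$ degrees of freedom. Thus $\mathbb E\ln y^2$ equals $\ln2-\gamma_E$ for $p=1$ and $2-\ln2-\gamma_E$ for $p=2$. The respective entropies are
$$\tfrac12(\ln\pi-\gamma_E)>0.283>\ln1.32,\qquad2-\ln2-\gamma_E>0.729>\ln2.$$
◀

Among nondegenerate mean-zero distributions with an exponential moment, the theorem excludes only those that are uniform on two opposite points. Their product distributions are scaled copies of the uniform hypercube.

## 5 Conclusion and Open Problems

For $\ell_2$-bounded targets in Gaussian space, the polynomial guarantee of Kushilevitz and Mansour survives for multilinear polynomials and fails at individual degree two. For general targets the optimal base of the exponential is $e^2$, or $e$ at fixed accuracy, and polynomials of degree $O(d)$ come arbitrarily close to these bases. We have not optimized the base in Theorem 8.

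▶ **Question 3.** *What is the optimal base when the target has degree at most $d$?*

The learning consequence in [11, Theorem 3] was derived from the heavy coefficient algorithm. Theorem 11 rules it out under $\ell_1$ normalization. Under $\ell_2$ normalization it needs a different argument.

▶ **Question 4.** *Given queries to $f$ with $\|f\|_2\le1$, can $s$-sparse polynomials of degree $d$ be agnostically learned to additive $\ell_1$ error $\epsilon$ in time $\mathsf{poly}(s,n,d,1/\epsilon)$?*

## A Matching Algorithms

In the next lemma, $\mu$ is either $\gamma$ or the uniform distribution on $\{-1,1\}$. In the second case, $\Delta$ ranges over $\{0,1\}^n$ and the $H_\Delta$ are the parities. Let $\nu_\Delta$ be the distribution $H_\Delta^2\mu^n$.

▶ **Lemma 12.** *Let $\tau=\epsilon^2/32$ and $\Lambda\ge1$. Let $\rho$ be a density with respect to $\mu^n$ that can be sampled and evaluated in time $\mathsf{poly}(n,d)$. Suppose that*
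$$\nu_\Delta\big(H_\Delta^2>\Lambda\rho\big)\le\tau\tag{10}$$
*for every $\Delta$ of degree at most $d$. Then the heavy coefficient problem over $\mu^n$ can be solved in time $\Lambda\cdot\mathsf{poly}(n,d,1/\epsilon)$.*

**Proof.** Put $T=\Lambda/\tau$ and $E=\{f^2>T\rho\}$. Let $F$ equal $f$ outside $E$ and $0$ on $E$. One query to $f$ gives the value of $F$ at a point. Since $\mathbb E[\rho\mathbf 1_E]\le1/T$, condition (10) gives $\nu_\Delta(E)\le\tau+\Lambda/T=2\tau$. By Cauchy–Schwarz,
$$|\hat f(\Delta)-\hat F(\Delta)|\le\sqrt{2\tau}=\epsilon/4$$
for every $\Delta$ of degree at most $d$.

For a prefix $\omega$ of length $j$, let $W(\omega)$ be the sum of $\hat F(\Delta)^2$ over all $\Delta$ extending $\omega$. By Parseval's identity in the last $n-j$ variables, $W(\omega)=\mathbb E[I]$, where
$$I=F(x,z)F(x',z)H_\omega(x)H_\omega(x')$$
and $x,x'\sim\mu^j$ and $z\sim\mu^{n-j}$ are independent. We instead sample $(x,x',z)$ from the density
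$$D=\tfrac12\big(\rho(x,z)H_\omega(x')^2+\rho(x',z)H_\omega(x)^2\big)$$
and use the estimator $I/D$. We have
$$|I|\le\tfrac12\big(F(x,z)^2H_\omega(x')^2+F(x',z)^2H_\omega(x)^2\big)\le TD.$$
The middle expression has mean at most $1$ under the product distribution. Hence the estimator has mean $W(\omega)$ and second moment at most $T\,\mathbb E|I|\le T$. A median of means estimates $W(\omega)$ within $\epsilon^2/8$, with failure probability $\delta$, from $O(T\epsilon^{-4}\log(1/\delta))$ samples.

The search starts from the empty prefix and repeats the following $n$ times.

1. Extend each surviving prefix by one entry, in every way that keeps its degree at most $d$.
2. Keep the extensions whose estimated weight is at least $3\epsilon^2/8$. Abort if more than $4/\epsilon^2$ remain.

Suppose all estimates are accurate. Each survivor has weight at least $\epsilon^2/4$, and the weights at each length sum to at most $1$, so the search does not abort. Each prefix of a required index has weight at least $9\epsilon^2/16$, so it survives. There are at most $4n(d+1)/\epsilon^2$ estimates, and $\delta=\epsilon^2/(12n(d+1))$ suffices. ◀

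If $|f|\le1$, the same search works with $F=f$ and $\rho=T=1$, without (10). Bounded targets can therefore be handled in polynomial time.

▶ **Theorem 13.** *The heavy coefficient problem in Gaussian space can be solved in time:*

1. *$\mathsf{poly}(n,1/\epsilon)$ for multilinear targets;*
2. *$C^d\,\mathsf{poly}(n,1/\epsilon)$ for every fixed $C>e^2$;*
3. *$C^d\,\mathsf{poly}(n)$ for every fixed $C>e$ and fixed $\epsilon$.*

**Proof.** A multilinear polynomial has the same coefficients and $\ell_2$ norm on the hypercube as in Gaussian space. On the hypercube $H_\Delta^2=1$, so Lemma 12 applies with $\rho=\Lambda=1$ and $d\le n$. This proves the first part.

For the second part, take $\rho=1$. For $\theta>0$, Markov's inequality and Fact 1 give
$$\nu_\Delta(H_\Delta^2>\Lambda)\le\Lambda^{-\theta}\,\mathbb E|H_\Delta|^{2+2\theta}\le\Lambda^{-\theta}e^{2\theta(1+\theta)d}.$$
Thus (10) holds with $\Lambda=e^{2(1+\theta)d}\tau^{-1/\theta}$. Choose $\theta$ with $e^{2(1+\theta)}<C$.

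For the third part, we first show that $\mathrm{Ent}(h_k^2)\le k$. After rescaling the variable by $\sqrt2$, the density of $h_k^2\gamma$ is the square of the $k$th Hermite function. This function equals its Fourier transform up to a phase, and it is Gaussian for $k=0$. By Fact 3, the differential entropy of $h_k^2\gamma$ is at least that of $\gamma$, which is $\frac12\ln(2\pi e)$. Therefore
$$\mathrm{Ent}(h_k^2)\le-\tfrac12\ln(2\pi e)+\tfrac12\ln(2\pi)+\tfrac12\mathbb E[y^2h_k^2]=k.$$

Take the product density
$$\rho(x)=\prod_{i=1}^n\frac{n+\frac1d\sum_{k=1}^dh_k(x_i)^2}{n+1}.$$
Fix $\Delta$ of degree at most $d$. Put $\ell=\ln(nd)$ and $Y_i=\min\{\ln h_{\Delta_i}(x_i)^2,\ell\}$. Since $(1+1/n)^n\le e$,
$$\ln(H_\Delta^2/\rho)\le1+\sum_{i:\Delta_i>0}Y_i.$$

Under $\nu_\Delta$, the $Y_i$ are independent and $\mathbb EY_i\le\Delta_i$. Also $\Pr[Y_i<-t]\le e^{-t}$ for $t\ge0$, since on this event the density of $x_i$ with respect to $\gamma$ is below $e^{-t}$. The negative part of $Y_i$ thus has mean at most $1$ and second moment at most $2$. Its positive part is at most $\ell$ and has mean at most $\Delta_i+1$. For $\Delta_i\ge1$, it follows that
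$$\mathbb EY_i^2\le\ell(\Delta_i+1)+2\le2\Delta_i(\ell+1).$$
By Chebyshev's inequality, (10) holds with
$$\ln\Lambda=1+d+\sqrt{2d(\ell+1)/\tau}\le1+(1+\theta)d+\frac{\ell+1}{2\theta\tau}$$
for every $\theta>0$. Choose $\theta$ with $e^{1+\theta}<C$. As $\tau$ is fixed, the last term contributes a factor polynomial in $nd$, and Lemma 12 gives the stated running time. ◀
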